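# THE SIZE OF THE DUAL INFIMAL IN VECTOR OPTIMIZATION UNDER THE PARETO ORDER

Claude

*Autonomous unpublished manuscript*

Under the Pareto order in $R^N$, the supremal of a bounded primal problem and the infimal of its dual are different sets, even without a duality gap. This paper asks how much larger the infimal can be. The first section reduces the question to a relation between two point sets. In Section 2 it is proved, for $N\ge3$, that if the supremal has upper box dimension at most $s$, then the largest possible upper box dimension of the infimal is $\min\{(N-2)s,\ N-3+s,\ N-1\}$. In Section 3 the supremal has at most $k^s$ points, $s>0$, and each objective takes at most $k$ values on it. The infimal then has $O(k^{Ns/(s+1)})$ points, and this order is attained exactly when $s+1$ is an integer dividing $N$. The last section shows that no such bounds hold for closed, pointed, solid cones that are not simplicial.

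## 0. INTRODUCTION

Duality in terms of supremal and infimal sets has been developed mainly for weak efficiency, see Nieuwenhuis [8] and Tanino [11]. In Tran Quoc Chien [12] these sets are defined for any ordering cone with nonempty core. For an abstract duality scheme it is proved there (Theorem 2.5) that the primal supremal and the dual infimal agree inside the region considered, provided the cone without its vertex is open. For the Pareto cone the two sets can be disjoint: they may be the outer and the inner corners of a staircase. We ask what survives of the equality, namely whether the size of one set still controls the size of the other.

The closest earlier results concern finite sets. There the dual infimal is, up to a change of sign, the set of *local upper bounds* of Klamroth, Lacour and Vanderpooten [7]; see also [13]. For $M$ primal points its size is $O(M^{\lfloor N/2\rfloor})$, and this is tight in terms of $M$ alone, see Boissonnat et al. [2], Kaplan et al. [6] and, for monomial ideals, Bayer, Peeva and Sturmfels [1]. In Dächert and Klamroth [3] the bound $2M+1$ is given for $N=3$. If each objective takes at most $k$ values, there is also the elementary bound $O(k^{N-1})$. We know of no earlier bound for infinite sets.

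Theorem 2.5 below gives the exact answer for arbitrary bounded problems with $N\ge3$, in terms of upper box dimension. The two sets always have the same dimension for three objectives, but not for four or more. For $N\ge5$ the growth can be faster than the finite theory suggests, since the factor $\lfloor N/2\rfloor$ becomes $N-2$. Theorem 3.2 treats finite sets. For twelve objectives and $M=k^2$, for example, it lowers the bound $O(k^{11})$ just quoted to the exact order $k^8$.

Section 2 uses the projection inequality of Engel et al. [4] and an insertion count like that in [3]. The random ordering in Section 3 is borrowed from Paturi, Pudlák and Zane [9], and the ratio $s/(s+1)$ is familiar from locally recoverable codes, see Gopalan et al. [5]. In those works a coordinate is determined by a few others. Here it may depend on all the others, and only the number of primal points is restricted.

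## 1. DUAL PAIRS

**1.1. Basic assumptions.** In Sections 1–3 we have $Y=R^N$ with $N\ge2$, $Y_+=R^N_+$ and $\Omega=[-r,r]^N$. The size of $r>0$ is immaterial. We write $a\geqq b$ if $a_j\ge b_j$ for all $j$, and $a\gg b$ if $a_j>b_j$ for all $j$. The unit vectors are $e_1,\dots,e_N$, and $\mathbf 1$ is their sum. Logarithms have base 2.

**1.2. Definition.** As in [12], $\operatorname{Sup}_\Omega A$ is the set of maximal points of $\Omega\cap\overline{A-Y_+}$, and $\operatorname{Inf}_\Omega B$ is the set of minimal points of $\Omega\cap\overline{B+Y_+}$. (The algebraic closure used in [12] equals the closure here, by Lemma 1.6 of that paper.)

Sets $A,B\subset\Omega$ form a *dual pair* if $\emptyset\ne\bar A\subset\operatorname{int}\Omega$ and

(D1) there are no $a\in A$, $b\in B$ with $a\gg b$;

(D2) $B$ contains every point of $\operatorname{int}\Omega$ outside $\overline{A-Y_+}$.

For a dual pair we always write
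$$S=\operatorname{Sup}_\Omega A,\qquad T=\operatorname{Inf}_\Omega B .$$

**1.3. Remark.** Consider a scheme of [12, Section 2] whose primal values form the set $\Omega\cap(A-Y_+)$, and let $B$ be its set of dual values. The weak and the strong duality conditions for the order $\gg$ give (D1) and (D2), respectively. On the other hand, every $A$ with $\emptyset\ne\bar A\subset\operatorname{int}\Omega$ forms a dual pair with $B=\Omega\setminus(A-Y_+)$. No convexity is assumed in what follows.

**1.4. Lemma.** For a dual pair, $S$ is the set of maximal points of $\bar A$, every point of $\bar A$ lies below a point of $S$, and $T$ is the set of minimal points of the compact set
$$U=\{y\in\Omega:\ \text{no } a\in S \text{ satisfies } a\gg y\}.$$

Proof. The first two assertions follow from the compactness of $\bar A$ and the equality $\overline{A-Y_+}=\bar A-Y_+$. We show that $\Omega\cap\overline{B+Y_+}=U$.

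The points $y\in Y$ for which no $a\in\bar A$ satisfies $a\gg y$ form a closed set. It is invariant under addition of $Y_+$, and it contains $B$ by (D1). This gives one inclusion.

Conversely, let $y\in U$, $0<\varepsilon<1$ and $y'=y+\varepsilon(r\mathbf 1-y)$. If $y'\leqq a\in S$, then $y\ll r\mathbf 1$, hence $y\ll y'\leqq a$, which is impossible. So $y'$ lies outside the closed set $\bar A-Y_+$, and (D2) gives $y'\in\bar B$. Now let $\varepsilon\to0$. ∎

Thus $T$ does not depend on which dual is used.

**1.5. Definition.** A set $P$ *pins* a set $Q$ if

(P1) there are no $a\in P$, $b\in Q$ with $a\gg b$;

(P2) for every $b\in Q$, every index $n$ and every $\eta>0$ there is $a\in P$ with $a\gg b-\eta e_n$.

A point $a$ as in (P2) is an *$n$-th witness* of $b$. By (P1) it satisfies
$$b_n-\eta<a_n\le b_n,\qquad a_j>b_j\quad(j\ne n).$$

Let $u^n$ be the point with $n$-th coordinate $-r$ and all other coordinates $r+1$. Put $S^+=S\cup\{u^1,\dots,u^N\}$.

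**1.6. Lemma.** For every dual pair:

(i) a point $b\in\Omega$ belongs to $T$ if and only if $S^+$ pins $\{b\}$;

(ii) $-T$ pins $-S$;

(iii) if $A$ pins a set $Q\subset\Omega$, then $Q\subset T$.

Proof. (i) For $b\in\Omega$, condition (P1) says that $b\in U$. Since $U$ is upward closed within $\Omega$, such a point is minimal if and only if $b-\eta e_n\notin U$ for all $n$ and $\eta>0$. The latter means that $b_n-\eta<-r$ or that some $a\in S$ satisfies $a\gg b-\eta e_n$. This is (P2) for $S^+$.

(ii) Condition (P1) holds because $T\subset U$. Let $a\in S$ and let $\eta>0$ be small. The point $a+\eta e_n$ lies in $\operatorname{int}\Omega$ and outside the closed set $\bar A-Y_+$. Hence $a+\eta e_n-\varepsilon\mathbf 1\in U$ for small $\varepsilon>0$. By compactness this point lies above some $b\in T$, and then $-b\gg-a-\eta e_n$.

(iii) Condition (P1) passes from $A$ to $\bar A$, and hence to $S^+$. Every witness in $A$ may be replaced by a point of $S$ above it. Now apply (i). ∎

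## 2. DIMENSION OF THE DUAL INFIMAL

**2.1. Notations.** For $\delta>0$ put $c_j(y)=\lceil y_j/\delta\rceil$ and $c(y)=(c_1(y),\dots,c_N(y))$. For a bounded set $X$, the number of cells of side $\delta$ that meet $X$ is $n_\delta(X)=|c(X)|$. The *upper box dimension* is
$$\dim X=\limsup_{\delta\to0}\frac{\log n_\delta(X)}{\log(1/\delta)} .$$
It is unchanged by taking the closure and by reflection. The map deleting the $m$-th coordinate is denoted by $\pi_m$.

**2.2. Lemma.** ([4], Theorem 1.5.) If a finite set $X\subset\mathbb Z^N$ contains no two points with $x\gg x'$, then $|X|\le\sum_{m=1}^N|\pi_m(X)|$.

We call $x\in\mathbb Z^2$ a *corner* of a finite set $G\subset\mathbb Z^2$ if $G$ pins $\{x\}$.

**2.3. Lemma.** The members of a chain of subsets of an $M$-point set in $\mathbb Z^2$ have, all together, at most $2M$ corners.

Proof. List the $M$ points so that every member of the chain is an initial segment, and insert them one at a time. The empty set has no corner. A corner of $G'=G\cup\{g\}$ that is not a corner of $G$ needs $g$ as a witness, so it shares a coordinate with $g$. A corner $x$ of $G'$ is determined by either of its coordinates; for instance
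$$x_2=\max\{g'_2:\ g'\in G',\ g'_1>x_1\}.$$
So each insertion creates at most two corners. ∎

**2.4. Proposition.** Suppose that $N\ge3$ and a bounded set $P$ pins $Q$. Fix $\delta>0$, and put $M=n_\delta(P)$ and $\kappa=\max_j|c_j(P)|$. Then
$$n_\delta(Q)\le 2N(N-1)\,M\kappa^{N-3}\qquad\text{and}\qquad n_\delta(Q)\le N\kappa^{N-1}.$$

Proof. The cells are open on the left. So, taking $\eta$ small, we can choose for every $b\in Q$ and every $n$ a witness $a^n=a^n(b)$ with
$$c_n(a^n)=c_n(b),\qquad a^n_j>b_j\quad(j\ne n).$$
In particular, each coordinate takes at most $\kappa$ values on $c(Q)$.

If $c(b)\gg c(b')$ for some $b,b'\in Q$, then $a^1(b)\gg b'$, contrary to (P1). Hence Lemma 2.2 applies to $c(Q)$ and gives the second inequality. For the first it suffices to prove
$$|\pi_m(c(Q))|\le2(N-1)M\kappa^{N-3}$$
for each $m$. By symmetry let $m=N$. We divide the points $b\in Q$ into two classes.

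(a) *For some $n\in\{1,2\}$ and some $l\notin\{n,N\}$ we have $c_l(a^n)=c_l(b)$.* Then $(c_n(b),c_l(b))=(c_n(a^n),c_l(a^n))$. For fixed $n$ and $l$ this pair has at most $M$ values. The other $N-3$ coordinates of $\pi_N(c(b))$ have at most $\kappa$ values each. So this class contributes at most $2(N-2)M\kappa^{N-3}$ points.

(b) *For $n=1,2$ and all $l\notin\{n,N\}$ we have $c_l(a^n)>c_l(b)$.* Fix the values $z_l=c_l(b)$ for $3\le l\le N-1$, which can be done in at most $\kappa^{N-3}$ ways. For real $\tau$ put
$$G_\tau=\{(c_1(a),c_2(a)):\ a\in P,\ a_N>\tau,\ c_l(a)>z_l\text{ for }3\le l\le N-1\}.$$
These sets form a chain of subsets of a set with at most $M$ points.

We claim that $x=(c_1(b),c_2(b))$ is a corner of $G_{b_N}$. A point $g\gg x$ of $G_{b_N}$ would come from a point $a\in P$ with $a\gg b$, so there is none. The points $a^1$ and $a^2$ supply the two witnesses of $x$. By Lemma 2.3 this class contributes at most $2M\kappa^{N-3}$ points.

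Adding the two contributions completes the proof. ∎

**2.5. Theorem.** (Dimension Duality.) Let $N\ge3$ and
$$\Phi(s)=\min\{(N-2)s,\ N-3+s,\ N-1\}.$$

(i) Every dual pair satisfies $\dim T\le\Phi(\dim S)$ and $\dim S\le\Phi(\dim T)$.

(ii) For every $s\ge0$ there is a dual pair with $\dim S\le s$ and $\dim T=\Phi(s)$.

Proof. (i) In Proposition 2.4 we have $\kappa\le M$ and $\kappa=O(1/\delta)$. Hence $\dim Q\le\Phi(\dim P)$. By Lemma 1.6 this applies to $(P,Q)=(S^+,T)$ and to $(P,Q)=(-T,-S)$.

(ii) Put $\tau=\min\{s,1\}$ and $\sigma=\min\{s,2\}-\tau$. Then
$$\sigma+\tau\le s,\qquad \sigma+(N-2)\tau=\Phi(s).$$
Choose Cantor sets $E,F\subset[0,1]$ for which the limit in 2.1 exists and equals $\sigma$ and $\tau$, respectively. The usual construction provides them, with variable ratios for the values 0 and 1.

Let $(\xi_m,z^m)$, $m=1,2,\dots$, be a sequence in $E\times F^{N-2}$ all of whose tails are dense. We write $z^m=(z^m_3,\dots,z^m_N)$. Every neighbourhood of a point of $E$ contains infinitely many gaps of $E$. So we can choose pairwise distinct gaps
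$$(x_m,x'_m)\subset(\xi_m-1/m,\ \xi_m+1/m).$$
Put
$$b^m=(x_m,\,-x'_m,\,z^m_3,\dots,z^m_N).$$
Take $r=3$, and let $A$ consist of the points
$$a(x)=(x,-x,2,\dots,2),\qquad x\in E,$$
and the points
$$a^{m,n}=(x'_m,\,-x_m,\,2,\dots,2,\,z^m_n,\,2,\dots,2),\qquad m\ge1,\quad 3\le n\le N,$$
where $z^m_n$ stands in the $n$-th place.

We check that $A$ pins $\{b^m:m\ge1\}$. The first witness of $b^m$ is $a(x_m)$, the second is $a(x'_m)$, and the $n$-th is $a^{m,n}$ for $n\ge3$. The relation $a(x)\gg b^m$ would put $x$ into a gap of $E$. The relation $a^{l,n}\gg b^m$ gives $x'_l>x_m$ and $x_l<x'_m$. Then the two gaps meet, so $l=m$, and the $n$-th coordinates are equal, a contradiction.

By Lemma 1.6(iii) all the points $b^m$ belong to $T$. Their closure contains $\{(x,-x,z):x\in E,\ z\in F^{N-2}\}$. Therefore
$$\dim T\ge\sigma+(N-2)\tau=\Phi(s).$$

It remains to estimate $S\subset\bar A$. Gaps longer than $\delta$ have their left endpoints in different cells, so there are at most $n_\delta(E)$ of them. For every other gap, the point $(x'_m,-x_m)$ is within $\delta$ of $\{(x,-x):x\in E\}$. Hence
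$$n_\delta(A)=O\big(n_\delta(E)\,n_\delta(F)\big),$$
and $\dim S\le\sigma+\tau\le s$. Part (i) now gives $\dim T=\Phi(s)$. ∎

**2.6. Corollary.** For $N=3$ every dual pair satisfies $\dim S=\dim T$. For every $N\ge4$ there is a dual pair with $\dim S=1$ and $\dim T=N-2$, and one with $\dim S=2$ and $\dim T=N-1$.

Proof. For $N=3$ we have $\Phi(s)\le s$. For $N\ge4$ apply Theorem 2.5 with $s=1$ and $s=2$, noting that $\Phi$ is strictly increasing on $[0,2]$. ∎

**2.7. Remark.** Theorem 2.5(i) is false for Hausdorff dimension. Let $N\ge3$, and let $(x^m)$ be a dense sequence in the simplex $H=\{x\in R^{N-1}_+:\sum x_j=1\}$. Let $A$ consist of the points $(x^m,1/m)$ and the point $(2,\dots,2,0)$. Then $S\subset A$ is countable. But $A$ pins every point $(x,0)$ with $x$ in the relative interior of $H$, so $T$ has Hausdorff dimension at least $N-2$.

## 3. FINITE SUPREMALS

**3.1. Definition.** For an integer $k\ge2$ and a real $s>0$, let $I_N(k,s)$ be the largest value of $|T|$ over all dual pairs in $R^N$ such that $|S|\le k^s$ and each coordinate takes at most $k$ values on $S$.

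**3.2. Theorem.** (Cardinality Duality.) Let $N\ge2$ and $s>0$. There are positive constants $C$, $C'$ and $\varepsilon$, depending only on $N$ and $s$, such that for all $k\ge2$:

(i) $I_N(k,s)\le C\,k^{Ns/(s+1)}$;

(ii) if $s$ is an integer, then $I_N(k,s)\ge C'\,k^{\lfloor Ns/(s+1)\rfloor}$;

(iii) unless $s+1$ is an integer dividing $N$, we have $I_N(k,s)\le C\,k^{Ns/(s+1)-\varepsilon}$.

In particular, $I_N(k,s)$ has order $k^{Ns/(s+1)}$ if and only if $s+1$ is an integer dividing $N$.

The proof is given in 3.8, after some preparation.

**3.3. Types.** Fix a dual pair as in 3.1, and put
$$d=s+1,\qquad L=\lceil\log(k+2)\rceil,\qquad \nu=\log(N+1).$$
Then
$$2^L\le4k,\qquad \log|S^+|\le sL+\nu .$$
The set $S^+$ is finite and pins $T$. So for each $b\in T$ and each $n$ we can fix a witness $a^n(b)\in S^+$ with
$$a^n_n(b)=b_n,\qquad a^n_j(b)>b_j\quad(j\neq n).$$

Each coordinate takes at most $2^L$ values on $S^+$, and these include its values on $T$. Relabel them in increasing order by integers from $\{0,\dots,2^L-1\}$, written with $L$ binary digits, the most significant first. A *position* is a pair $p=(j,i)$, referring to the $i$-th digit of the $j$-th coordinate. There are $NL$ positions.

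For $j\ne n$ let $\lambda_{nj}\in\{1,\dots,L\}$ be the first place where $a^n_j(b)$ and $b_j$ differ. At that place the witness has the digit 1 and $b$ has the digit 0. Put $\lambda_{nn}=L$. The matrix $\lambda$ is the *type* of $b$, and $T_\lambda$ is the set of points of that type. For a fixed type put
$$R_n=\{(j,i):i\le\lambda_{nj}\},\qquad R'_n=\{(j,i)\in R_n:j\ne n\},$$
$$\deg p=|\{n:p\in R_n\}|,\qquad w(\lambda)=|\{p:\deg p\ne d\}| .$$
Note that $1\le\deg p\le N$.

**3.4. Lemma.** As $b$ ranges over $T_\lambda$:

(i) the digits of $b$ in $R_n$ form at most $|S^+|$ different strings;

(ii) the digits of $b$ in $R'_n$ determine $b_n$.

Proof. (i) These digits can be read off from $a^n(b)$ and $\lambda$.

(ii) Let $b,b'\in T_\lambda$ agree on $R'_n$. Then $a^n_j(b)>b'_j$ for all $j\ne n$, because this comparison is decided by the first $\lambda_{nj}$ digits. By (P1), $b_n=a^n_n(b)\le b'_n$. The reverse inequality follows by symmetry. ∎

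**3.5. Lemma.** Suppose that $T_\lambda\ne\emptyset$. For every ordering $\pi$ of $\{1,\dots,N\}$ there are numbers $h_\pi(p)\in[0,1]$ such that

(i) $\sum_p h_\pi(p)=\log|T_\lambda|$;

(ii) $\sum_{p\in R_n}h_\pi(p)\le sL+\nu$ for every $n$;

(iii) $h_\pi(j,i)=0$ if $j$ precedes in $\pi$ every other index $n$ with $(j,i)\in R_n$.

Proof. List the positions by going through the indices $n$ in the order $\pi$. At step $n$, append first the positions of $R'_n$ not yet listed, and then the positions $(n,i)$ not yet listed.

Let $X$ be uniformly distributed on $T_\lambda$. Define $h_\pi(p)$ as the Shannon entropy of the digit of $X$ at $p$, conditional on all digits listed earlier. Assertion (i) is the chain rule.

Dropping the conditioning on positions outside $R_n$ can only increase the terms of the sum in (ii). By the chain rule, that sum is therefore at most the joint entropy of the digits in $R_n$. Lemma 3.4(i) now gives (ii).

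In the situation of (iii), the position $(j,i)$ is listed at step $j$, after all of $R'_j$. Its digit is then already determined, by Lemma 3.4(ii). ∎

**3.6. Lemma.** There is $\gamma>0$, depending only on $N$ and $s$, such that every type with $T_\lambda\ne\emptyset$ satisfies
$$\log|T_\lambda|\le\frac{NLs}{d}+N\nu-\gamma\,w(\lambda).$$

Proof. Let $h(p)$ be the average of $h_\pi(p)$ over all orderings. The event in Lemma 3.5(iii) has probability $1/\deg p$, so
$$0\le h(p)\le1-\frac1{\deg p}.$$
Summing Lemma 3.5(ii) over $n$ gives $\sum_p h(p)\deg p\le N(sL+\nu)$. Consequently
$$\log|T_\lambda|\le\frac{N(sL+\nu)}{d^2}+\sum_p h(p)\Big(1-\frac{\deg p}{d^2}\Big).$$

Consider a term with $\deg p=g$. If $g\le d^2$, it is at most
$$\Big(1-\frac1g\Big)\Big(1-\frac g{d^2}\Big)=\frac{s^2}{d^2}-\frac{(g-d)^2}{g\,d^2}.$$
If $g>d^2$, it is at most 0. Thus every term is at most $s^2/d^2$. Since $s>0$ and $g$ ranges over $\{1,\dots,N\}$, there is $\gamma>0$ such that every term with $g\ne d$ is at most $s^2/d^2-\gamma$. The assertion follows from $s/d^2+s^2/d^2=s/d$. ∎

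**3.7. Lemma.** If $w(\lambda)=w$, then every entry of $\lambda$ is at most $w$ or at least $L-w$. In particular, there are at most $(2w+1)^{N^2}$ such types.

Proof. Let $\ell=\lambda_{nj}<L$. The function $i\mapsto\deg(j,i)$ is nonincreasing, and $\deg(j,\ell)>\deg(j,\ell+1)$. If $\deg(j,\ell)>d$, then all positions $(j,i)$ with $i\le\ell$ have degree greater than $d$, so $\ell\le w$. Otherwise all positions $(j,i)$ with $i>\ell$ have degree less than $d$, so $L-\ell\le w$. ∎

**3.8. Proof of Theorem 3.2.** (i) By Lemmas 3.6 and 3.7,
$$|T|\le2^{N\nu}\,2^{NLs/d}\sum_{w=0}^\infty(2w+1)^{N^2}2^{-\gamma w}.$$
The series converges, and $2^L\le4k$.

(ii) Since $T$ is never empty, we may suppose that $k\ge3N$. Put $q=\lfloor k/(3N)\rfloor$. Divide the indices into $m=\lceil N/d\rceil$ nonempty groups of size at most $d$. Let $Q$ consist of the integer points $b$ such that, in each group, all coordinates but the last lie in $\{1,\dots,q\}$ and the sum of the coordinates is 0. Then
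$$|Q|=q^{N-m}=q^{\lfloor Ns/d\rfloor}.$$

For $b\in Q$ and an index $n$ in the group $G$, define a point $a$ by
$$a_n=b_n,\qquad a_j=b_j+1\quad(j\in G\setminus\{n\}),\qquad a_j=q+1\quad(j\notin G).$$
Let $A$ be the set of all these points, and take $r$ large. The point $a$ depends only on $n$ and on the coordinates of $b$ in $G$. Hence $|A|\le Nq^s\le k^s$. Each coordinate takes at most $Nq+2\le k$ values on $A$, and $S\subset A$.

Condition (P2) holds by construction. The coordinates of $a$ in $G$ have sum $|G|-1$, whereas $a\gg b'\in Q$ would force a sum of at least $|G|$. So $A$ pins $Q$, and $Q\subset T$ by Lemma 1.6(iii).

(iii) There are at most $L^{N^2}$ types. It therefore suffices to find $\varepsilon'>0$, depending only on $N$ and $s$, such that
$$\log|T_\lambda|\le NLs/d+N\nu-\varepsilon'L$$
for every type that occurs. If $d$ is not an integer, then $w(\lambda)=NL$ and Lemma 3.6 gives this.

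Let $d$ be an integer not dividing $N$, and put $\theta=\lceil N/d\rceil-N/d\in(0,1)$. Lemma 3.6 deals with the types for which $w=w(\lambda)>\theta L/(2N)$. So suppose that $w\le\theta L/(2N)$, which implies $w<L/4$.

Put $J_j=\{n:\lambda_{nj}\ge L-w\}$, so that $j\in J_j$. By Lemma 3.7, $\deg(j,i)=|J_j|$ whenever $w<i\le L-w$. There are more than $w$ such places $i$, hence $|J_j|=d$.

In a random ordering, $j$ comes first in $J_j$ with probability $1/d$. So there is an ordering $\pi$ in which this happens for at least $\lceil N/d\rceil$ indices $j$. For these $j$ and all $i>w$, Lemma 3.5(iii) gives $h_\pi(j,i)=0$. By Lemma 3.5(i),
$$\log|T_\lambda|\le NL-\lceil N/d\rceil(L-w)\le\frac{NLs}d-\theta L+Nw\le\frac{NLs}d-\frac{\theta L}2 .$$
This completes the proof. ∎

**3.9. Remark.** (i) For even $N$, the case $s=1$, $k=|S|$ recovers the classical bound $O(|S|^{N/2})$. Theorem 3.2(i) improves on both $O(|S|^{\lfloor N/2\rfloor})$ with $|S|=k^s$ and $O(k^{N-1})$ whenever $N/\lfloor N/2\rfloor<s+1<N$.

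(ii) The generic method of [7, Section 2.5] finds the whole nondominated set with $|S|+|T|$ calls to a single-objective solver. Under the hypotheses of 3.1 with $s\le N-1$, it therefore needs $O(k^{Ns/(s+1)})$ calls. This covers discrete fractional programs, since only the number of values of each ratio matters.

(iii) We do not determine the exact exponent when $s+1$ is not an integer dividing $N$. For integer $s$, Theorem 3.2 locates it in an interval of length less than one.

## 4. OTHER ORDERING CONES

A simplicial cone becomes $R^N_+$ after a linear change of coordinates. For the remaining closed cones, even a finite supremal does not force the infimal to have dimension zero. In this section $\Omega=Y$, as in Corollary 1.19 of [12].

**4.1. Proposition.** Let $Y_+\subset R^N$ be a closed, pointed, convex cone with nonempty interior that is not simplicial. Then there is a set $A$ of at most $N-1$ points such that, for $B=Y\setminus(A-Y_+)$, the set $\operatorname{Inf}B$ has Hausdorff dimension at least 1.

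Proof. Fix $e\in\operatorname{int}Y_+$ and put $K=\{\varphi\in Y_+^*:\varphi(e)=1\}$. This is a compact convex set of dimension $N-1$ that is not a simplex. It is the closed convex hull of its exposed points [10, Theorem 18.7], so it has $N$ affinely independent exposed points. They span a simplex different from $K$, and some facet of this simplex meets the relative interior of $K$.

Let $\varphi_1,\dots,\varphi_{N-1}$ be the vertices of that facet. They are linearly independent, and some convex combination of them is positive on $Y_+\setminus\{0\}$. By compactness there is $\rho>0$ such that
$$\max_i\varphi_i(v)\ge2\rho\qquad\text{for all unit vectors }v\in Y_+ .$$

Since $\varphi_i$ is exposed, there is $a^i\in Y$ with $\varphi_i(a^i)=0$ and $\varphi(a^i)>0$ for all other $\varphi\in K$. Put
$$A=\{a^1,\dots,a^{N-1}\},\qquad g_i(y)=\max_{\varphi\in K}\varphi(y-a^i).$$
The functions $g_i$ are convex and nondecreasing, and $g_i(y+te)=g_i(y)+t$. Hence
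$$\overline{B+Y_+}=\{y:\ g_i(y)\ge0\text{ for all }i\}.$$
Moreover $g_i(0)=0$, and $g_i$ is differentiable at 0 with gradient $\varphi_i$. Near 0 all its subgradients are within $\rho$ of $\varphi_i$ [10, Corollary 24.5.1].

Let $y$ be a common zero of the $g_i$ close to 0. For every unit vector $v\in Y_+$ there is $i$ with $g_i(y-tv)\le-t\rho$ for small $t>0$. By monotonicity $g_i(y-tv)<0$ for all $t>0$. So $y\in\operatorname{Inf}B$.

Finally, choose a basis $v_0,v_1,\dots,v_{N-1}$ with $\varphi_i(v_0)=0$ and $\varphi_i(v_j)=\delta_{ij}$ for $j\ge1$. On the cube $|x_j|\le t$ we have
$$g_i\Big(tv_0+\sum_{j\ge1}x_jv_j\Big)=x_i+o(t)$$
uniformly as $t\downarrow0$. By Brouwer's theorem the $g_i$ have a common zero of this form for every small $t>0$. Thus a linear projection of $\operatorname{Inf}B$ contains a segment. ∎
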